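\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\pp}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\PS}{P_{\mathcal S}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Typical sumsets of random linear codes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a prime $q$, and let two nested linear codes in $\mathbb F_q^n$ with limiting rates $R_1\geq R_2$ be generated by one uniformly random matrix. Draw a uniform codeword from each code, independently, and add the two over the integers. Zhu and Gastpar showed that, for most matrices, the sum lies with high probability in a set of $2^{n(\rho+o(1))}$ vectors, each of probability $2^{-n(\rho+o(1))}$. Here $\rho=\min\{R_1+R_2,R_1+D(q)\}$ and $D(q)$ is an explicit constant. We give a short proof of this theorem. Two first-moment bounds show that the probability of the observed sum is usually within a constant factor of an explicit expression, and the weak law of large numbers gives the exponent of that expression. The proof covers all rates $0\leq R_2\leq R_1\leq\log q$ and allows a fixed shift of each code.
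\end{abstract}

\section{Introduction}
\label{sec:intro}

When several transmitters share a linear code, the modulo sum of their codewords is again a codeword, and a receiver can try to decode it directly. This observation underlies compute-and-forward \cite{NG} and its versions for nested linear codes over general multiple-access channels \cite{PP}, \cite{Lim}. An additive channel, however, adds its inputs as real numbers. The integer sum of two codewords records their modulo sum together with the positions where a carry occurred, so its distribution is harder to describe.

Classical sumset theory would count all the values that this sum can take. Zhu and Gastpar \cite{ZG} (see also the conference version \cite{ZGconf}) asked how many values are needed to capture almost all of the probability. They called such a set a \textit{typical sumset}, and they found its exponential size for random nested codes, together with an asymptotic equipartition property (AEP). Their proof is the only earlier one that we know. It passes to systematic codes and cuts the sum into an information part and two parity parts. It then counts the parity parts by conditional means and variances in three rate regimes, and returns to general codes by counting subspaces \cite[Sec.~III, App.~B--D]{ZG}.

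In this paper we prove the same theorem without any of these steps. We write down an explicit function $Q$ and compare it with the distribution $\PS$ of the sum $S^n$, at the random point $S^n$ only. The whole comparison is the pair of bounds
\begin{align*}
\E{\frac{Q(S^n)}{\PS(S^n)}}\leq 2,\qquad \E{\frac{\PS(S^n)}{Q(S^n)}}\leq q^2 .
\end{align*}
The first holds because the codes are nested. The second holds because two messages span at most $q^2$ messages, and any other message has a codeword independent of theirs. The threshold $D(q)$ plays no part in either bound. It appears at the end, as the rate at which the two terms of $Q$ have the same exponent.

The tools are not new. Deducing an AEP from two likelihood ratios of bounded mean is the sandwich method of Algoet and Cover \cite{AC}. Fixing the transmitted codeword and averaging over the others is a standard step in channel resolvability, and we use it as Hou and Kramer do \cite[Eq.~(9)]{HK}. Setting aside linearly dependent messages is familiar from the error analysis of linear codes, for example in \cite[Sec.~IV]{ZG} and \cite{Lim}. Our contribution is the choice of $Q$, which lets these tools give the full theorem. No result of the cited papers is assumed.

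\section{Typical sumsets of linear codes}
\label{sec:sumsets}

This section recalls the setting of \cite{ZG}, states the theorem and draws two consequences.

\subsection{Preliminaries and notations}

Throughout, $q$ is a fixed prime and $\mathbb F_q$ is identified with $\mathcal U:=\{0,\ldots,q-1\}$. Matrix products and $\oplus$ are taken modulo $q$, while $+$ and $-$ between vectors are taken over the integers. Logarithms have base $2$.

Let $U_1,U_2$ be independent and uniform on $\mathcal U$, and let $P_W$ be the distribution of $W:=U_1+U_2$ on $\mathcal W:=\{0,\ldots,2q-2\}$. Note that $q^{-2}\leq P_W(a)\leq q^{-1}$ for $a\in\mathcal W$. Put
\begin{align}
D(q):=H(W)-\log q=\E{-\log (qP_W(W))}.
\label{eq:Dq}
\end{align}
Since $W\bmod q$ is uniform, $D(q)$ is the conditional entropy of the carry given the modulo sum.

We need one fact about a uniformly random matrix $\ve G\in\mathbb F_q^{n\times k}$: \textit{it maps linearly independent vectors to independent uniform vectors}. To see this, make the vectors the first columns of an invertible matrix $\ve A$, and note that $\ve G\ve A$ is again uniform. In particular, if $\ve m$ is outside the span of $\ve m_1,\ve m_2$, then $\ve G\ve m$ is uniform and independent of $(\ve G\ve m_1,\ve G\ve m_2)$.

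\subsection{Problem statement and main results}

Let $0\leq k_2\leq k_1\leq n$. Let $\mathcal M_1:=\mathbb F_q^{k_1}$, and let $\mathcal M_2\subseteq\mathcal M_1$ consist of the vectors whose last $k_1-k_2$ entries vanish. A matrix $\ve G\in\mathbb F_q^{n\times k_1}$ and shifts $\ve d_1,\ve d_2\in\mathbb F_q^n$ define nested codes $\mathcal C_2\subseteq\mathcal C_1$ and their cosets:
\begin{align}
\mathcal C_j:=\{\ve G\ve m:\ve m\in\mathcal M_j\},\qquad \mathcal C_j':=\mathcal C_j\oplus\ve d_j,\qquad j=1,2.
\label{eq:codes}
\end{align}
All these objects depend on $n$, which we mostly leave out of the notation.

\begin{definition}[Induced distribution and typical sumsets \cite{ZG}]
For given codes, let $T_1^n,T_2^n$ be independent and uniform on $\mathcal C_1',\mathcal C_2'$. We write $\PS$ for the distribution of $S^n:=T_1^n+T_2^n$. Its support is the integer sumset $\mathcal C_1'+\mathcal C_2'\subseteq\mathcal W^n$. Subsets $\mathcal K^{(n)}$ of this sumset are \textit{typical sumsets} if $\PS(\mathcal K^{(n)})\to1$.
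\end{definition}

\begin{theorem}[Normal typical sumsets]
\label{thm:main}
Let $0\leq k_2\leq k_1\leq n$ satisfy $\frac{k_j}{n}\log q\to R_j$ for $j=1,2$. In (\ref{eq:codes}), let the entries of $\ve G$ be independent and uniform on $\mathbb F_q$, and let $\ve d_1,\ve d_2$ be arbitrary nonrandom vectors. Put
\begin{align}
\rho:=\min\{R_1+R_2,\ \max\{R_1,R_2\}+D(q)\}=R_1+\min\{R_2,D(q)\}.
\end{align}
There is a nonrandom sequence $\epsilon_n\searrow0$ such that, with probability at least $1-\epsilon_n$ over $\ve G$, some set $\mathcal K_N\subseteq\mathcal C_1'+\mathcal C_2'$ satisfies
\begin{gather}
\PS(\mathcal K_N)\geq1-\epsilon_n,\label{eq:typical}\\
(1-\epsilon_n)2^{n(\rho-\epsilon_n)}\leq|\mathcal K_N|\leq2^{n(\rho+\epsilon_n)},\label{eq:size}\\
2^{-n(\rho+\epsilon_n)}\leq\PS(\ve w)\leq2^{-n(\rho-\epsilon_n)}\quad\text{for all }\ve w\in\mathcal K_N.\label{eq:AEP}
\end{gather}
\end{theorem}
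\begin{IEEEproof}
See Section \ref{sec:proof}.
\end{IEEEproof}

\begin{remark}
The case $\ve d_2=\ve 0$ is \cite[Theorem~1]{ZG}. The rates are written there as $\lim\frac1n\log|\mathcal C_j|$, and (\ref{eq:rank}) below shows that this makes no difference. One may also draw the matrices for all $n$ at once and ask for a whole sequence of typical sumsets. Appendix~\ref{app:as} shows that such a sequence exists with probability one.
\end{remark}

\begin{remark}
For the matrices in Theorem \ref{thm:main}, the exponent $\rho$ is the least possible. If $\PS(\mathcal K)\geq1/2$, then $\PS(\mathcal K\cap\mathcal K_N)\geq 1/2-\epsilon_n$, so (\ref{eq:AEP}) gives $|\mathcal K|\geq(1/2-\epsilon_n)2^{n(\rho-\epsilon_n)}$.
\end{remark}

\subsection{The symmetric case}

Taking $k_1=k_2$ recovers \cite[Corollary~1]{ZG}.

\begin{corollary}[One code used twice]
In the setting of Theorem \ref{thm:main}, let $k_1=k_2$ and write $R$ for the common rate. Then the conclusion holds with $\rho=2R$ if $R\leq D(q)$, and with $\rho=R+D(q)$ if $R>D(q)$.
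\end{corollary}

\subsection{Entropy of sumsets}

The entropy formula \cite[Theorem~2]{ZG} follows from the AEP, as it does in that paper.

\begin{corollary}[Entropy of the sum]
For any $\ve G$ that admits a set $\mathcal K_N$ with (\ref{eq:typical}) and (\ref{eq:AEP}), the entropy of $\PS$ satisfies $|\frac1nH(\PS)-\rho|\leq(1+2\log q)\epsilon_n$.
\end{corollary}
\begin{IEEEproof}
The quantity $\frac1nH(\PS)$ is the mean of $-\frac1n\log\PS(\ve w)$ under $\PS$. On $\mathcal K_N$ this function is within $\epsilon_n$ of $\rho$. The rest of the sumset has probability at most $\epsilon_n$, and there both the function and $\rho$ lie in $[0,2\log q]$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Choose the matrix $\ve G$ and messages $M_1\in\mathcal M_1$, $M_2\in\mathcal M_2$ independently and uniformly. Set $T_j^n:=\ve GM_j\oplus\ve d_j$ and $S^n:=T_1^n+T_2^n$. The nonempty fibers of a linear map have equal size, so given $\ve G$, of any rank, $S^n$ has distribution $\PS$. Unless a conditioning is shown, probabilities refer to $\ve G,M_1,M_2$ jointly.

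For $\ve w\in\mathcal W^n$ define
\begin{align}
\beta(\ve w):=\prod_{i=1}^n qP_W(\ve w_i),\qquad
Q(\ve w):=\frac{q^{-k_2}+\beta(\ve w)}{|\mathcal C_1|}.
\label{eq:Q}
\end{align}
The function $\beta$ takes values in $(0,1]$ and has two properties.
\begin{itemize}
\item[(a)] It sums to $1$ over each residue class modulo $q$ in $\mathcal W^n$, because $W\bmod q$ is uniform.
\item[(b)] If $V^n$ is uniform on $\mathcal U^n$, then $\pp{\ve w-V^n\in\mathcal U^n}=\beta(\ve w)$, because exactly $q^2P_W(a)$ values $v\in\mathcal U$ have $a-v\in\mathcal U$.
\end{itemize}

The first lemma compares $\PS$ with $Q$ at every block length.

\begin{lemma}[Two first moments]
\label{lemma:moments}
The ratio $\Lambda:=\PS(S^n)/Q(S^n)$ satisfies $\E{1/\Lambda}\leq2$ and $\E{\Lambda}\leq q^2$.
\end{lemma}
\begin{IEEEproof}
Fix $\ve G$. The sumset has at most $|\mathcal C_1|q^{k_2}$ elements. Since $\mathcal C_2\subseteq\mathcal C_1$, their residues modulo $q$ lie in $\mathcal C_1\oplus\ve d_1\oplus\ve d_2$, a set of size $|\mathcal C_1|$. By (a),
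\begin{align*}
\E{1/\Lambda\mid\ve G}=\sum_{\ve w\in\mathcal C_1'+\mathcal C_2'}\frac{q^{-k_2}+\beta(\ve w)}{|\mathcal C_1|}\leq1+1.
\end{align*}

For the second bound, note that given $\ve G$ the vector $T_1^n$ lies in $\mathcal U^n$ and takes no value with probability above $1/|\mathcal C_1|$. Summing over the second message, we get for every $\ve w$
\begin{align}
|\mathcal C_1|\PS(\ve w)\leq q^{-k_2}\sum_{\ve m\in\mathcal M_2}\ve 1\{\ve w-(\ve G\ve m\oplus\ve d_2)\in\mathcal U^n\}.
\label{eq:count}
\end{align}
Put $\ve w=S^n$ and condition on $M_1,M_2,T_1^n,T_2^n$, which fixes $S^n$. At most $q^2$ vectors $\ve m$ lie in the span of $M_1,M_2$, and we bound their indicators by $1$. For every other $\ve m$, the vector $\ve G\ve m\oplus\ve d_2$ is still uniform, so by (b) its indicator has conditional mean $\beta(S^n)$. Hence
\begin{align*}
\E{|\mathcal C_1|\PS(S^n)\mid M_1,M_2,T_1^n,T_2^n}\leq q^{2-k_2}+\beta(S^n)\leq q^2\big(q^{-k_2}+\beta(S^n)\big).
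\end{align*}
Divide by $q^{-k_2}+\beta(S^n)$ and take expectations.
\end{IEEEproof}

The second lemma finds the exponent of $Q$.

\begin{lemma}[Exponent of $Q$]
\label{lemma:exponent}
We have $-\frac1n\log Q(S^n)\to\rho$ in probability.
\end{lemma}
\begin{IEEEproof}
The kernel of $\ve G$ on $\mathcal M_j$ has size $q^{k_j}/|\mathcal C_j|\geq1$, and its mean size is $1+(q^{k_j}-1)q^{-n}\leq2$. By Markov's inequality, for $\epsilon>0$,
\begin{align}
\pp{\left|\tfrac1n\log|\mathcal C_j|-\tfrac{k_j}{n}\log q\right|>\epsilon}\leq2\cdot2^{-n\epsilon}.
\label{eq:rank}
\end{align}
Thus $\frac1n\log|\mathcal C_1|\to R_1$ in probability. The numerator in (\ref{eq:Q}) is within a factor $2$ of its larger term, so it remains to show that
\begin{align}
\min\left\{\tfrac{k_2}{n}\log q,\ -\tfrac1n\log\beta(S^n)\right\}\to\min\{R_2,D(q)\}\quad\text{in probability}.
\label{eq:min}
\end{align}
If $R_2=0$, this holds because $\beta\leq1$. If $R_2>0$, then $M_1,M_2$ are linearly dependent with probability at most $q^{-k_2}+q^{1-k_1}\to0$. Given that they are linearly independent, $T_1^n$ and $T_2^n$ are independent and uniform on $\mathcal U^n$, so the entries of $S^n$ are i.i.d.\ with distribution $P_W$. By (\ref{eq:Dq}), $-\frac1n\log\beta(S^n)$ is then an average of $n$ i.i.d.\ bounded variables with mean $D(q)$. The weak law of large numbers gives (\ref{eq:min}).
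\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lemma:moments} and Markov's inequality, for $\epsilon>0$,
\begin{align}
\pp{|\log\Lambda|>n\epsilon}\leq(q^2+2)2^{-n\epsilon}.
\label{eq:markov}
\end{align}
Together with Lemma \ref{lemma:exponent}, this shows that $Z_n:=-\frac1n\log\PS(S^n)-\rho$ tends to $0$ in probability. Choose $\epsilon_n\searrow0$ slowly enough that $\pp{|Z_n|>\epsilon_n}\leq\epsilon_n^2$, and let
\begin{align}
\mathcal K_N:=\left\{\ve w\in\mathcal C_1'+\mathcal C_2':\left|-\tfrac1n\log\PS(\ve w)-\rho\right|\leq\epsilon_n\right\}.
\label{eq:K}
\end{align}
Then (\ref{eq:AEP}) holds by definition. Since $\E{1-\PS(\mathcal K_N)}=\pp{|Z_n|>\epsilon_n}\leq\epsilon_n^2$, Markov's inequality gives (\ref{eq:typical}) with probability at least $1-\epsilon_n$ over $\ve G$. For such $\ve G$, summing (\ref{eq:AEP}) over $\mathcal K_N$ and using $1-\epsilon_n\leq\PS(\mathcal K_N)\leq1$ gives (\ref{eq:size}).
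\end{IEEEproof}

\appendices

\section{On whole sequences of codes}
\label{app:as}

This appendix is not needed for Theorem \ref{thm:main}. Keep its assumptions, and let the uniform matrices $\ve G^{(n)}$, $n\geq1$, have any joint distribution. We show that, almost surely, $\frac1n\log|\mathcal C_j|\to R_j$ and there are sets $\mathcal K_N^{(n)}$ satisfying (\ref{eq:typical})--(\ref{eq:AEP}) for all $n$. Here the sequence $\epsilon_n\searrow0$ may depend on the matrices.

The first claim follows from (\ref{eq:rank}) and the Borel--Cantelli lemma. For the second, fix $\epsilon>0$. The bounds (\ref{eq:rank}) and (\ref{eq:markov}) are summable in $n$. If $R_2=0$, the left side of (\ref{eq:min}) always lies between $0$ and $\frac{k_2}{n}\log q\to0$. If $R_2>0$, then $q^{-k_2}+q^{1-k_1}$ is summable, and we replace the weak law by Hoeffding's inequality \cite{Hoeffding}. It says that an average of $n$ independent variables with values in $[0,c]$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2/c^2}$, and it applies here with $c=\log q$. Hence $\sum_n\pp{|Z_n|>\epsilon}<\infty$ for every $\epsilon>0$.

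Put $f_n(\epsilon):=\pp{|Z_n|>\epsilon\mid\ve G^{(n)}}$. For each integer $\ell\geq1$, the series $\sum_nf_n(1/\ell)$ has finite mean. So, almost surely, $f_n(1/\ell)\to0$ for all $\ell$. For any such sequence of matrices, choose $\epsilon_n\searrow0$ slowly enough that $f_n(\epsilon_n)\leq\epsilon_n$. The sets (\ref{eq:K}) then satisfy (\ref{eq:typical}) and (\ref{eq:AEP}), and therefore (\ref{eq:size}).

\begin{thebibliography}{9}

\bibitem{NG}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~6463--6486, 2011.

\bibitem{PP}
A.~Padakandla and S.~S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' arXiv:1301.5684, 2013.

\bibitem{Lim}
S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548, 2016.

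\bibitem{ZG}
J.~Zhu and M.~Gastpar, ``Typical sumsets of linear codes,'' arXiv:1511.08435, 2015.

\bibitem{ZGconf}
J.~Zhu and M.~Gastpar, ``Typical sumsets of linear codes,'' in \emph{Proc. 54th Annu. Allerton Conf. Commun., Control, Comput.}, 2016.

\bibitem{AC}
P.~H. Algoet and T.~M. Cover, ``A sandwich proof of the Shannon--McMillan--Breiman theorem,'' \emph{Ann. Probab.}, vol.~16, no.~2, pp.~899--909, 1988.

\bibitem{HK}
J.~Hou and G.~Kramer, ``Informational divergence approximations to product distributions,'' arXiv:1302.0215, 2013.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
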